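# Parameter estimation for stochastic wave equation uniformly over observation windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum contrast estimators for the damped stochastic wave equation are consistent for every fixed observation window. We determine when they are consistent simultaneously for all windows built from the first $N$ modes. This happens exactly when the observation time satisfies $T\gg\log N$ for a string, and $T\gg N^{1-1/d}$ in dimension $d\ge2$. Under a two-term Weyl law, the estimates fill an interval with explicit Marchenko–Pastur endpoints, which becomes unbounded at half the Heisenberg time. For the string, the largest error obeys a Gumbel law. In it, the continuum of windows counts as $N\sinh(2a/\sqrt b)/(2a/\sqrt b)$ independent ones.

## 1. Introduction

Parameters of stochastic wave equations have been estimated from Fourier modes [13], from local measurements [19], [20] and from discrete observations [18]. Janák [11] showed that very little spatial information is needed. He considered the equation

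$$\frac{\partial^2u}{\partial t^2}=b\Delta u-2a\frac{\partial u}{\partial t}+\dot W^Q\quad\text{in }\mathbb R_+\times D,\qquad u=0\quad\text{on }\mathbb R_+\times\partial D,\tag{1.1}$$

where $D\subset\mathbb R^d$ is bounded, $W^Q$ is a $Q$-Wiener process and $a,b>0$ are unknown. His estimators $\bar a_{T,z}$ and $\bar b_{T,z_1,z_2}$ use only the scalar products of the solution with fixed functions, called observation windows. They are strongly consistent and asymptotically normal for every choice of nonzero windows.

One trajectory therefore yields a continuum of estimates of the same number. We ask how much they disagree, and how long one must observe before all of them are accurate. This is Scheffé's problem of simultaneous inference [15], and it arises whenever the window is chosen after seeing the data.

We admit all windows spanned by the first $N$ modes. The concentration inequality for Ornstein–Uhlenbeck processes in [8, Proposition 3.2], combined with a covering of the sphere, gives uniform consistency for $T\gg N$. The true requirement is much weaker.

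* For an arbitrary spectrum, uniform consistency holds if and only if $T\gg m_N+\log N$. Here $m_N$ is the largest number of the first $N$ frequencies in a unit interval (Theorem 3.3).
* Let $d\ge2$, let $\alpha_N$ be the $N$-th eigenvalue of $-\Delta$, and put $T_N^*=\pi dN/\sqrt{b\alpha_N}$. Under a two-term Weyl law, the values $\bar a_{T,z}$ asymptotically fill the interval with endpoints $a\big(1\pm\sqrt{T_N^*/T}\big)^{-2}$ if $T>T_N^*$, and are unbounded otherwise (Theorem 4.1).
* For $D=(0,1)$ and $T\gg\log N$,
$$\mathbb P\Big(\max_z\frac{T(\bar a_{T,z}-a)^2}{\bar a_{T,z}}\le2\log N-\log\log N+t\Big)\to\exp\Big(-\frac{\sinh(2a/\sqrt b)}{2a/\sqrt b}\cdot\frac{e^{-t/2}}{\sqrt\pi}\Big).\tag{1.2}$$
The limit law is also found at the critical scale $T\asymp\log N$ (Theorem 4.5).

These are statements on the extreme eigenvalues of a Gram matrix whose variance profile is the kernel in the limiting variance of [11]. For $d\ge2$ its edges are those found for independent samples in [4], with $T_N^*/T$ as the aspect ratio. Our upper bound is a variant of the intrinsic freeness inequalities of [5]. The splitting into creation and annihilation parts goes back to [9], and a Fock space approach to matrix concentration is developed in [6]. We claim no novelty for that principle.

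For the string, the variance profile is that of the critical power-law band matrix of [14]. The entries are dependent and the band width is bounded, so edge results for growing bands with independent entries, such as [17], [12], do not apply. We follow the single-peak strategy known from the Anderson model [2]. The change of damping in Lemma 2.2 is the standard device for Ornstein–Uhlenbeck processes, see [7].

Section 2 contains the model and the facts on single modes. The criterion for uniform consistency is proved in Section 3 and the exact asymptotics in Section 4. Section 5 applies them to (1.1), and Section 6 describes simultaneous confidence intervals.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\mathbf e_k$ for the coordinate vectors of $\mathbb R^N$. For a set $B$ of indices, $H_B$ is the principal submatrix of $H$, and $w_B$ is the vector $w$ with its coordinates outside $B$ set to zero. "W.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $N$, $T$ or the mode.

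## 2. Preliminaries

As in [11], the Laplacian may be replaced by a self-adjoint operator $A$ on $L^2(D)$. We assume that for an orthonormal basis $(e_k)$:

* (A1) $Ae_k=-\alpha_ke_k$, where $0<\alpha_1\le\alpha_2\le\dots\to\infty$;
* (A2) $Qe_k=\lambda_ke_k$, where $\lambda_k>0$ and $\sum_k\lambda_k<\infty$;
* (A3) the solution is stationary.

Put $\langle f,g\rangle_1=\langle(-A)^{1/2}f,(-A)^{1/2}g\rangle$. The estimators of [11] are

$$\bar a_{T,z}=\frac{\langle Qz,z\rangle}{\frac4T\int_0^T\langle u_t,z\rangle^2dt},\qquad\bar b_{T,z_1,z_2}=\frac{\langle Qz_1,z_1\rangle_1}{\langle Qz_2,z_2\rangle}\cdot\frac{\int_0^T\langle u_t,z_2\rangle^2dt}{\int_0^T\langle u,z_1\rangle_1^2dt}.$$

Throughout, $z,z_1,z_2$ range over the nonzero elements of $\operatorname{span}\{e_1,\dots,e_N\}$.

Let $\omega_k=\sqrt{b\alpha_k}$, $x_k=\sqrt{4a/\lambda_k}\,\omega_k\langle u,e_k\rangle$ and $v_k=\sqrt{4a/\lambda_k}\,\langle u_t,e_k\rangle$. The pairs $(x_k,v_k)$ are independent stationary processes with marginal law $N(0,I_2)$, and

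$$dx_k=\omega_kv_k\,dt,\qquad dv_k=-(\omega_kx_k+2av_k)\,dt+2\sqrt a\,d\beta_k\tag{2.1}$$

for independent Brownian motions $\beta_k$. Define $N\times N$ matrices by $M^v_{kl}=\frac1T\int_0^Tv_kv_l\,dt$ and $M^x_{kl}=\frac1T\int_0^Tx_kx_l\,dt$. Then

$$\bar a_{T,z}=\frac a{\langle M^vw,w\rangle},\qquad\bar b_{T,z_1,z_2}=b\,\frac{\langle M^vw_2,w_2\rangle}{\langle M^xw_1,w_1\rangle}.\tag{2.2}$$

Here $w$ is the unit vector proportional to $(\sqrt{\lambda_k}\langle z,e_k\rangle)_k$, the vector $w_2$ is obtained from $z_2$ in the same way, and $w_1$ is the unit vector proportional to $(\sqrt{\lambda_k\alpha_k}\langle z_1,e_k\rangle)_k$. Each ranges over the whole unit sphere.

The covariance functions of $v_k$ and $x_k$ are $R_k(t)=\frac1{2\pi}\int e^{it\xi}f_k(\xi)\,d\xi$, where, respectively,

$$f_k(\xi)=\frac{4a\xi^2}{(\omega_k^2-\xi^2)^2+4a^2\xi^2},\qquad f_k(\xi)=\frac{4a\omega_k^2}{(\omega_k^2-\xi^2)^2+4a^2\xi^2}.$$

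Let $\Gamma_k$ be the operator on $L^2(0,T)$ with kernel $R_k(t-t')$. Note that $\operatorname{Tr}\Gamma_k=T$.

**Lemma 2.1.** *Let $T\ge1$. For either component:*

*1) $f_k(\xi)\le C/(1+(|\xi|-\omega_k)^2)$, and $f_k(\omega_k+\xi)\to a/(a^2+\xi^2)$ locally uniformly as $k\to\infty$.*

*2) $\|\sum_{k\in B}\Gamma_k\|\le\sup_\xi\sum_{k\in B}f_k(\xi)$ for every finite set $B$.*

*3) $\operatorname{Tr}\Gamma_k\Gamma_l\le CT/(1+(\omega_k-\omega_l)^2)$, and $\operatorname{Tr}\Gamma_k\Gamma_l=\frac T{2\pi}\int f_kf_l+O(1)$ uniformly in $k,l$.*

*For the velocities, moreover, $\|\Gamma_k\|\le1/a$ and*

$$\frac1{2\pi}\int f_kf_l=\frac{4a(\omega_k^2+\omega_l^2)}{(\omega_k^2-\omega_l^2)^2+8a^2(\omega_k^2+\omega_l^2)}.\tag{2.3}$$

*Proof.* Both densities are at most $4a/(|\xi|-\omega_k)^2$. The first is at most $1/a$ and the second at most $\max(4/a,16a/\omega_1^2)$. The limit in 1) is immediate, and 2) follows from Plancherel's theorem.

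We have $\operatorname{Tr}\Gamma_k\Gamma_l=\int(T-|t|)_+R_kR_l\,dt=\frac T{2\pi}\int(f_k*F_T)f_l$, where the Fejér kernel $F_T$ is a probability density bounded by $\xi^{-2}$. Convolving $(1+\xi^2)^{-1}$ with itself or with $F_T$ gives at most $C(1+\xi^2)^{-1}$. This proves the bound in 3).

For small $c$, the form $x^2+v^2+cxv/\omega_k$ is a strict Lyapunov function for the drift in (2.1), uniformly in $k$. So all correlations of $(x_k,v_k)$ are bounded by $Ce^{-c|t|}$, and the second part of 3) follows.

Finally, the Lyapunov equation for two modes gives $\int_0^\infty R_kR_l\,dt$ as one half of the right side of (2.3). This is the velocity entry of the covariance formula in [11, Theorem 2.3]. ∎

The rest of this section concerns the velocities. The number $s$ ranges over a compact subset of $(0,\infty)$, and

$$\theta=\frac{a^2-s^2}{2a},\qquad\chi=\frac as-1,\qquad\zeta=|s-a|\sqrt{T/s}.\tag{2.4}$$

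Since $\|\Gamma_k\|\le1/a$, we have $c\le I-2\theta\Gamma_k\le C$. Put $\tilde\Gamma_k=\Gamma_k(I-2\theta\Gamma_k)^{-1}$, and let $\Gamma_k^{[s]}$ denote $\Gamma_k$ with $a$ replaced by $s$.

**Lemma 2.2.** *Uniformly in $k$ and $s$, we have $\|\tilde\Gamma_k-\frac as\Gamma_k^{[s]}\|_1\le C$ and, as $T\to\infty$,*

$$\mathbb E\,e^{\theta T(M^v_{kk}-a/s)}=\Big(\frac{4as}{(a+s)^2}+o(1)\Big)e^{-\zeta^2/2}.\tag{2.5}$$

*Proof.* Let $\mathbb P_s$ be the stationary law of (2.1) with $2av_k$ replaced by $2sv_k$ and the noise unchanged. Under $\mathbb P_s$ the marginal law is $N(0,\frac asI_2)$, and $v_k$ has covariance $\frac as\Gamma_k^{[s]}$.

Put $\mathcal E=x_k^2+v_k^2$. By Itô's formula, $\int_0^Tv_k(dv_k+\omega_kx_k\,dt)=\frac12(\mathcal E_T-\mathcal E_0)-2aT$. Girsanov's theorem, together with the ratio of the initial densities, then gives

$$e^{\theta T(M^v_{kk}-a/s)}\,d\mathbb P=\frac as\,e^{-\zeta^2/2}\exp\Big(-\frac{a-s}{4a}(\mathcal E_0+\mathcal E_T)\Big)\,d\mathbb P_s.$$

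We have $\mathbb E_s\exp(-\frac{a-s}{4a}\mathcal E_0)=2s/(a+s)$, and the correlation of the two Gaussian endpoints tends to zero uniformly. This proves (2.5).

After normalization, the left side is a Gaussian law under which $v_k$ has covariance $\tilde\Gamma_k$. Its conditional law given the four endpoint variables is that of $\mathbb P_s$. So the two covariances, which are uniformly bounded, differ by an operator of rank at most four. ∎

The next lemma is a form of the Bahadur–Rao theorem [3].

**Lemma 2.3.** *Consider a sequence of quadratic forms $Z=\langle Pg,g\rangle$ in a standard Gaussian sequence $g$, where $P$ is symmetric and of trace class and $c\le I-2P\le C$. Put $\tilde P=P(I-2P)^{-1}$ and $\sigma^2=2\operatorname{Tr}\tilde P^2$. If $\sigma\to\infty$ and $z_0-\operatorname{Tr}\tilde P=O(1)$, then*

$$\mathbb P(Z>z_0)=(1+o(1))\frac{\mathbb Ee^{Z-z_0}}{\sqrt{2\pi}\,\sigma}.$$

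*Proof.* Under the law tilted by $e^Z$, the variable $Z$ is distributed as $\sum_jp_jg_j^2$, where the $p_j$ are the eigenvalues of $\tilde P$. They are bounded, so $(Z-\operatorname{Tr}\tilde P)/\sigma$ is asymptotically standard normal.

Split the indices into four groups, each carrying at least an eighth of $\sum p_j^2$. The modulus of the characteristic function of the normalized variable is then

$$\prod_j(1+4p_j^2t^2/\sigma^2)^{-1/4}\le(1+t^2/4)^{-1}.$$

Hence its density converges uniformly. It remains to write $\mathbb P(Z>z_0)=\mathbb Ee^{Z-z_0}\int_0^\infty e^{-t}\tilde p(z_0+t)\,dt$, where $\tilde p$ is the tilted density of $Z$. ∎

For $P=\theta\Gamma_k$, Lemmas 2.1 and 2.2 give

$$\operatorname{Tr}\tilde P=\theta T\frac as+O(1),\qquad\sigma^2=\zeta^2\Big(\frac{a+s}{2s}\Big)^2+O(1).\tag{2.6}$$

Let $\bar\Phi$ be the standard normal tail function. If $\zeta\to\infty$, it follows that, uniformly in $k$,

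$$\mathbb P\Big(\frac{M^v_{kk}-1}\chi>1\Big)=(1+o(1))\frac{8as^2}{(a+s)^3}\,\bar\Phi(\zeta).\tag{2.7}$$

## 3. Uniform consistency of the estimators

Let $Y_1,\dots,Y_N$ be independent centered Gaussian vectors in a separable Hilbert space, with covariances $\Sigma_k$ of trace one. Let $M=(\langle Y_k,Y_l\rangle)$ and put

$$\varepsilon=\max_k\|\Sigma_k\|,\qquad y=\Big\|\sum_k\Sigma_k\Big\|,\qquad K=(\operatorname{Tr}\Sigma_k\Sigma_l)_{k,l},\qquad\kappa=\|K\|.$$

The entries of $K$ are nonnegative and its row sums are at most $y$, so $\kappa\le y$. The matrices $M^v$ and $M^x$ correspond to $\Sigma_k=\Gamma_k/T$.

Write $S_k=\Sigma_k^{1/2}$ and $Y_k=\sum_\mu g_{k\mu}S_ko_\mu$, where $(o_\mu)$ is an orthonormal basis and the $g_{k\mu}$ are independent standard normal variables. A random vector has *degree at most $q$* if it lies in the sum of the Wiener chaoses of orders $0,\dots,q$. For random vectors, $\|\psi\|^2=\mathbb E|\psi|^2$.

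Let $\partial_i$ be the derivative in $g_i$, let $\partial_i^*=g_i-\partial_i$, and let $\nabla_kF=\sum_\mu(\partial_{k\mu}F)o_\mu$. For $F,G$ of degree at most $q$ we have the standard relations

$$\mathbb E[\partial_i^*F\,\partial_j^*G]=\delta_{ij}\mathbb E[FG]+\mathbb E[\partial_jF\,\partial_iG],\qquad\sum_i\|\partial_iF\|^2\le q\|F\|^2.\tag{3.1}$$

We shall use the following observation twice. Let $Z$ be a symmetric $N\times N$ matrix with entries of degree at most two, and let $q$ be even. If $|\mathbb E\langle Z\psi,\psi\rangle|\le r\|\psi\|^2$ for all $\mathbb R^N$-valued $\psi$ of degree at most $q$, then

$$\mathbb E\|Z\|^q\le\sum_k\|Z^{q/2}\mathbf e_k\|^2\le Nr^q.\tag{3.2}$$

Indeed, $Z^{q/2}\mathbf e_k=(\Pi Z\Pi)^{q/2}\mathbf e_k$, where $\Pi$ is the projection onto degree at most $q$.

For an $\mathbb R^N$-valued $\psi$, decompose $\sum_k\psi_kY_k=U\psi+V\psi$, where

$$U\psi=\sum_{k,\mu}(\partial_{k\mu}^*\psi_k)S_ko_\mu,\qquad V\psi=\sum_kS_k\nabla_k\psi_k,\qquad(V^*\phi)_k=\sum_\mu\partial_{k\mu}^*\langle S_k\phi,o_\mu\rangle.$$

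The operator $U$ raises the order of a chaos by one, and $V$ lowers it by one.

**Lemma 3.1.** *1) For $\psi,\phi$ of degree at most $q$ and a bounded symmetric operator $P$,*

$$\Big|\mathbb E\langle PU\psi,U\psi\rangle-\sum_k\operatorname{Tr}(P\Sigma_k)\,\mathbb E\psi_k^2\Big|\le q\varepsilon\|P\|\,\|\psi\|^2,\tag{3.3}$$

$$\sum_k\big|\mathbb E(V^*\phi)_k^2-\mathbb E\langle\Sigma_k\phi,\phi\rangle\big|\le q\varepsilon\|\phi\|^2.\tag{3.4}$$

*2) Let $q$ be even and $\varrho=\sqrt{y+q\varepsilon}+q\varepsilon$. Let $m$ and $r$ be the midpoint and the half-length of $[(1-\varrho)_+^2,(1+\varrho)^2]$. Then $\mathbb E\|M-mI\|^q\le Nr^q$. In particular,*

$$\mathbb P\big(\|M-I\|>4(2\varrho+\varrho^2)\big)\le Ne^{-q}.\tag{3.5}$$

*Proof.* 1) By (3.1), the difference in (3.3) equals $\sum_{k,l}\mathbb E\langle PS_k\nabla_k\psi_l,S_l\nabla_l\psi_k\rangle$. Its modulus is at most $\varepsilon\|P\|\sum_{k,l}\|\nabla_k\psi_l\|^2$. The $k$-th difference in (3.4) equals $\sum_{\mu,\nu}\mathbb E\langle S_k\partial_{k\nu}\phi,o_\mu\rangle\langle S_k\partial_{k\mu}\phi,o_\nu\rangle$. Its modulus is at most $\varepsilon\sum_\nu\|\partial_{k\nu}\phi\|^2$. Both claims now follow from the inequality in (3.1).

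2) By 1), on degree at most $q$ we have $\big|\|U\psi\|-\|\psi\|\big|\le q\varepsilon\|\psi\|$ and $\|V\psi\|\le\sqrt{y+q\varepsilon}\,\|\psi\|$. So for $\|\psi\|=1$, the number $\mathbb E\langle M\psi,\psi\rangle=\|U\psi+V\psi\|^2$ lies in the stated interval. Apply (3.2) to $M-mI$. Markov's inequality gives (3.5), since $r$ and $|m-1|$ are at most $2\varrho+\varrho^2$. ∎

**Lemma 3.2.** *Suppose that $N\to\infty$, $y$ is bounded, $\varepsilon\log N=o(y)$ and $\kappa\ge cy$. Then, up to errors $o_{\mathbb P}(\sqrt y)$,*

$$(1+\sqrt\kappa)^2\le\lambda_{\max}(M)\le(1+\sqrt y)^2,\qquad(1-\sqrt y)_+^2\le\lambda_{\min}(M)\le1+y-2\sqrt\kappa.$$

*Proof.* Choose an even $q$ with $\log N\ll q\ll y/\varepsilon$. Then $\varrho\sim\sqrt y$ and $N^{1/q}\to1$. Lemma 3.1 gives the two bounds not involving $\kappa$, and also $\mathbb E\lambda_{\max}=O(1)$.

For the other two, take a probability vector $p$ with $Kp=\kappa p$ (Perron–Frobenius). Put $\psi^0=(\sqrt{p_k})_k$ and $\psi^{j+1}=V^*U\psi^j$, so that $\psi^j$ lies in the chaos of order $2j$. Let $p^j=(\mathbb E(\psi^j_k)^2)_k$.

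Use (3.4), and then (3.3) with $P=\sum_k\pm\Sigma_k$, which has norm at most $y$. This gives $|p^{j+1}-Kp^j|_{\ell^1}\le C_j\varepsilon\|\psi^j\|^2$. By induction, $|p^j-\kappa^jp|_{\ell^1}=O(\varepsilon y^{j-1})=o(\kappa^j)$. Hence $\|\psi^j\|^2\sim\kappa^j$ for each fixed $j$.

The vectors $\hat\psi^j=\psi^j/\|\psi^j\|$ are orthonormal. Orthogonality of the chaoses shows that $\mathbb E\langle M\hat\psi^i,\hat\psi^j\rangle=0$ for $|i-j|\ge2$, and that

$$\mathbb E\langle M\hat\psi^{j+1},\hat\psi^j\rangle=\mathbb E\langle V\hat\psi^{j+1},U\hat\psi^j\rangle=\frac{\|\psi^{j+1}\|}{\|\psi^j\|}\sim\sqrt\kappa,$$

$$\mathbb E\langle M\hat\psi^j,\hat\psi^j\rangle=1+O(\varepsilon)+\|V\hat\psi^j\|^2.$$

For $j\ge1$ we have $(1-o(1))\kappa\le\|V\hat\psi^j\|^2\le(1+o(1))y$. The lower bound follows from the first display and the Cauchy–Schwarz inequality. Fix $J$ and put $\psi^\pm=J^{-1/2}\sum_{j=1}^J(\pm1)^j\hat\psi^j$. Up to $o(\sqrt y)$,

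$$\mathbb E[\lambda_{\max}|\psi^+|^2]\ge1+\kappa+2(1-\tfrac1J)\sqrt\kappa,\qquad\mathbb E[\lambda_{\min}|\psi^-|^2]\le1+y-2(1-\tfrac1J)\sqrt\kappa.$$

The square roots of $\lambda_{\max}$ and $\lambda_{\min}$ are $\sqrt\varepsilon$-Lipschitz functions of $g$. By the Poincaré inequality, both eigenvalues have variance $O(\varepsilon)=o(y)$. Hypercontractivity gives $\mathbb E|\psi^\pm|^4\le C_J$. So each left side above differs from the corresponding eigenvalue by $o_{\mathbb P}(\sqrt y)$. Let $J\to\infty$. ∎

Put

$$m_N=\sup_\xi\#\{k\le N:\xi\le\sqrt{\alpha_k}\le\xi+1\},\qquad r_{N,T}=\sqrt{\frac{m_N+\log N}T}.$$

**Theorem 3.3.** *Assume (A1)–(A3) and let $N,T\to\infty$. W.h.p., both $\sup_z|\bar a_{T,z}-a|$ and $\sup_{z_1,z_2}|\bar b_{T,z_1,z_2}-b|$ are at least $c\min(1,r_{N,T})$. If $r_{N,T}\to0$, then w.h.p. both are at most $Cr_{N,T}$. In particular, either estimator is uniformly consistent if and only if $T/(m_N+\log N)\to\infty$.*

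*Proof.* By Lemma 2.1, $\varepsilon\le C/T$ and $y\le Cm_N/T$ for both components. The upper bound follows from (2.2) and (3.5) with $q=2\lceil\log N\rceil$.

For the lower bound, note that $\lambda_{\min}(M^x)\le M^x_{11}=1+O_{\mathbb P}(T^{-1/2})$. So it suffices to show that $\lambda_{\max}(M^v)\ge1+c\min(1,r_{N,T})$ w.h.p. By passing to subsequences we may distinguish two cases.

If $m_N\le\log N$, choose $s<a$ with $\zeta^2=\min(T,\log N)$. By (2.7), each of the $N$ independent diagonal entries exceeds $1+\chi$ with probability at least $N^{-1/2+o(1)}$. So w.h.p. one of them does, and $\chi\ge c\zeta/\sqrt T$.

If $m_N>\log N$, choose $n=\min(m_N,\lfloor T\rfloor)$ modes with $\sqrt{\alpha_k}$ in one unit interval. For these modes, (2.3) gives $K_{kl}\ge c/T$, so $\kappa\asymp y\asymp n/T$. Apply Lemma 3.2 to the corresponding principal submatrix. ∎

## 4. Asymptotic range of the estimators

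### 4.1. Range of the estimators in dimension $d\ge2$

In this subsection we add the two-term Weyl law:

* (A4) $\#\{k:\sqrt{\alpha_k}\le\xi\}=c_0\xi^d+c_1\xi^{d-1}+o(\xi^{d-1})$ for some $d\ge2$, $c_0>0$ and $c_1\in\mathbb R$.

The number $\nu=dN/\omega_N$ is the density of the frequencies near $\omega_N$. Thus

$$T_N^*=\pi\nu=\frac{\pi dN}{\sqrt{b\alpha_N}}$$

is half of the Heisenberg time $2\pi\nu$.

**Theorem 4.1.** *Assume (A1)–(A4). Let $N\to\infty$ and $\gamma=T_N^*/T\to\gamma_0\in[0,\infty)$.*

*1) If $\gamma_0<1$, then, up to errors $o_{\mathbb P}(\sqrt\gamma)$ in the endpoints, the sets of values of $\bar a_{T,z}$ and $\bar b_{T,z_1,z_2}$ are the intervals*

$$\Big[\frac a{(1+\sqrt\gamma)^2},\ \frac a{(1-\sqrt\gamma)^2}\Big]\qquad\text{and}\qquad\Big[b\Big(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\Big)^2,\ b\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^2\Big].$$

*2) If $\gamma_0\ge1$, the endpoints of the first set converge in probability to $a(1+\sqrt{\gamma_0})^{-2}$ and $\infty$. Those of the second converge to $0$ and $\infty$.*

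*Proof.* We show that $y\sim\kappa\sim\gamma$ for both components. Fix $h,R>0$. By (A4), any interval of length $h$ contains at most $(1+o(1))h\nu$ of the points $\omega_1,\dots,\omega_N$, uniformly in its position. Intervals contained in $[\omega_N-R,\omega_N]$ attain this bound asymptotically.

Fix $\delta>0$. By Lemma 2.1, all but finitely many $k$ satisfy $f_k(\xi)\le\varphi(|\xi|-\omega_k)$, where $\varphi(t)=(a+\delta)/(a^2+t^2)$ for $|t|\le R$ and $\varphi(t)=C/(1+t^2)$ otherwise. The exceptional modes contribute $O(1)=o(\nu)$ to $\sum_kf_k$. Bound the remaining sum by an upper Riemann sum of mesh $h$. Letting $h,\delta\to0$ and $R\to\infty$, we get

$$Ty\le\sup_\xi\sum_{k\le N}f_k(\xi)\le(\pi+o(1))\nu.$$

Next, let $B=\{k\le N:\omega_k\ge\omega_N-R\}$. By Lemma 2.1 and dominated convergence, uniformly for $k,l\in B$,

$$TK_{kl}=\frac{2a}{4a^2+(\omega_k-\omega_l)^2}+o(1).$$

Testing $K$ on the indicator of $B$ gives

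$$\liminf\frac{T\kappa}\nu\ge\frac1R\int_0^R\!\!\int_0^R\frac{2a\,dt\,dt'}{4a^2+(t-t')^2}.$$

The right side tends to $\pi$ as $R\to\infty$. Since $\kappa\le y$, we obtain $y\sim\kappa\sim\gamma$.

Moreover, $\varepsilon\log N\le C\log N/T=o(y)$, because $\nu\asymp N^{1-1/d}$. By Lemma 3.2, both matrices have largest eigenvalue $(1+\sqrt\gamma)^2+o_{\mathbb P}(\sqrt\gamma)$. If $\gamma_0\le1$, both have smallest eigenvalue $(1-\sqrt\gamma)^2+o_{\mathbb P}(\sqrt\gamma)$.

If $\gamma_0>1$, apply this to the first $N'$ modes, where $T_{N'}^*/T\to1$. It follows that the smallest eigenvalues tend to zero. The theorem now follows from (2.2) and the connectedness of the sphere. ∎

### 4.2. Limit law of the extreme estimators for the string

Now let $\alpha_k=\pi^2k^2$, $N\to\infty$ and $T/\log N\to c_*\in(0,\infty]$. Constants may depend on $c_*$. We study the normalized errors

$$W_z=\sqrt{T/\bar a_{T,z}}\,(\bar a_{T,z}-a).$$

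Let $s_-\le a\le s_+$ be the solutions of $(s-a)^2=2s/c_*$, and put

$$\Theta(s)=\frac{8as^2}{(a+s)^3}\cdot\frac{\sinh((a+s)/\sqrt b)}{(a+s)/\sqrt b}.$$

Fix a sign $\pm$ and levels $\zeta$ with $N\bar\Phi(\zeta)\to\tau\in(0,\infty)$. Define $s$ by $(s-a)\sqrt{T/s}=\pm\zeta$, so that $s\to s_\pm$. With the notation (2.4), put

$$H=\frac{M^v-I}\chi,\qquad L=\theta T\chi=\zeta^2\,\frac{a+s}{2a}.$$

Then $L\asymp\log N$ and $|\theta|\asymp|\chi|\asymp\sqrt{L/T}$. For either sign, (2.2) gives

$$\{\max_z(\pm W_z)>\zeta\}=\{\lambda_{\max}(H)>1\}.\tag{4.1}$$

By Lemma 2.1, $\varepsilon\le y\le C/T$ and $K_{kl}\le C/(T(1+|k-l|^2))$.

We first cut $H$ into blocks. For $n\in\mathbb N$, let $m_{kl}=\min(1,|k-l|/n)$ and $E^{(n)}=(m_{kl}H_{kl})$. Let $B$ run over all intervals of $n$ consecutive integers, intersected with $\{1,\dots,N\}$. Then

$$\langle Hw,w\rangle=\frac1n\sum_B\langle Hw_B,w_B\rangle+\langle E^{(n)}w,w\rangle,\qquad\frac1n\sum_B|w_B|^2=|w|^2.\tag{4.2}$$

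**Lemma 4.2.** *With probability at least $1-2/N$,*

$$\|E^{(n)}\|\le C\Big(\frac1L+\frac1{\sqrt n}+\frac{\sqrt L}n\Big),\qquad\max_k|E^{(n)}\mathbf e_k|\le C\sqrt{L/n}.$$

*Proof.* Put $q=2\lceil\log N\rceil$ and $\sigma_{kl}=m_{kl}\|S_kS_l\|_2=m_{kl}K_{kl}^{1/2}$. Then

$$\sigma^2:=\max_k\sum_l\sigma_{kl}^2\le\frac C{Tn},\qquad\sigma_*:=\max_{k,l}\sigma_{kl}\le\frac C{n\sqrt T}.$$

By hypercontractivity, the $L^q$ norm of $|E^{(n)}\mathbf e_k|$ is at most $q\sigma/|\chi|$. Markov's inequality gives the second bound.

For the first, let $\psi$ have degree at most $q$ and $\|\psi\|=1$. Put $\mathcal D_{kl}=\sum_{\mu,\nu}\langle S_ko_\mu,S_lo_\nu\rangle\partial_{k\mu}\partial_{l\nu}$. Since $m_{kk}=0$, two Gaussian integrations by parts give $\chi\,\mathbb E\langle E^{(n)}\psi,\psi\rangle=2(I)+(II)+(III)$, where

$$(I)=\sum m_{kl}\mathbb E[\psi_k\mathcal D_{kl}\psi_l],\qquad(II)=\sum m_{kl}\mathbb E\langle S_k\nabla_k\psi_l,S_l\nabla_l\psi_k\rangle,$$

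$$(III)=\sum m_{kl}\mathbb E\langle S_k\nabla_k\psi_k,S_l\nabla_l\psi_l\rangle.$$

By (3.1), $|(II)|\le q\sigma_*$.

Decompose $\psi_k$ orthogonally according to the multi-order $\mathbf r=(r_1,\dots,r_N)$, where $r_l$ is the order of the chaos in the variables of mode $l$. Let $t_k(\mathbf r)$ be the norm of the component. The gradient $\nabla_l$ lowers $r_l$ by one and multiplies the norm by $\sqrt{r_l}$. Therefore

$$|(I)|\le\sum_{\mathbf r}\sum_{k\ne l}\sigma_{kl}\sqrt{r_l+1}\,t_k(\mathbf r)\cdot\sqrt{r_k+1}\,t_l(\mathbf r+\mathbf e_k+\mathbf e_l)\le\sqrt{\sigma^2+q\sigma_*^2}\,\sqrt q,$$

by the Cauchy–Schwarz inequality.

In $(III)$, fix $\mathbf r$ and let $\phi_k$ be the component of $\nabla_k\psi_k$ of multi-order $\mathbf r$. Its norm is $\sqrt{r_k+1}\,t'_k$, where $t'_k=t_k(\mathbf r+\mathbf e_k)$. Let $O=\{k:r_k=0\}$. The pairs with both indices in $O$ contribute

$$\Big\|\sum_{k\in O}S_k\phi_k\Big\|^2-\frac1n\sum_B\Big\|\sum_{k\in B\cap O}S_k\phi_k\Big\|^2,$$

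and both terms lie in $[0,y|t'|^2]$. Since $\sum_{k\notin O}(r_k+1)\le2q$, the pairs with exactly one index in $O$ contribute at most $2\sqrt{2q}\,\sigma|t'|^2$ in modulus. The remaining pairs contribute at most $2q\sigma_*|t'|^2$. Also $\sum_{\mathbf r}|t'|^2\le1$.

Altogether, $|\mathbb E\langle E^{(n)}\psi,\psi\rangle|\le(y+5\sqrt q\,\sigma+5q\sigma_*)/|\chi|$. Apply (3.2) and Markov's inequality, and use $T\ge cL$. ∎

Next we show that an eigenvalue close to one requires a large diagonal entry.

**Lemma 4.3.** *1) Uniformly over unit vectors $w$ and $\gamma\in[0,1]$,*

$$\mathbb P(\langle Hw,w\rangle>1-\gamma)\le N^{-1+C\gamma-c(1-\sum_kw_k^4)+o(1)}.\tag{4.3}$$

*2) For each $\gamma\in(0,1)$ there is $\gamma'>0$ such that w.h.p. $\lambda_{\max}(H_J)\le1-\gamma'$, where $J=\{k:H_{kk}\le1-\gamma\}$.*

*Proof.* 1) We have $\log\mathbb Ee^{\theta T\langle M^vw,w\rangle}=\varphi(\sum_kw_k^2\Gamma_k)$, where $\varphi(\Gamma)=-\frac12\log\det(I-2\theta\Gamma)$. On the convex hull of the $\Gamma_k$, the second derivative of $\varphi$ in a symmetric direction $P$ is

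$$2\theta^2\big\|(I-2\theta\Gamma)^{-1/2}P(I-2\theta\Gamma)^{-1/2}\big\|_2^2\ge c\theta^2\|P\|_2^2.$$

By (2.3), $\|\Gamma_k-\Gamma_l\|_2^2\ge cT$ for $k\ne l$ and large $T$. Strong convexity thus gives

$$\varphi\Big(\sum_kw_k^2\Gamma_k\Big)\le\sum_kw_k^2\varphi(\Gamma_k)-cL\Big(1-\sum_kw_k^4\Big).$$

Now use (2.5) and Markov's inequality, together with $L(\langle Hw,w\rangle-1)=\theta T(\langle M^vw,w\rangle-a/s)$ and $e^{-\zeta^2/2}=N^{-1+o(1)}$.

2) By (3.5), $\|H\|\le C_0$ w.h.p. for some $C_0\ge1$. Take $n=\lceil L^{3/4}\rceil$, and let $w$ be a unit vector supported in $B\cap J$. If $w$ is within $\gamma/(4C_0)$ of some $\pm\mathbf e_k$, then $k\in J$ and $\langle Hw,w\rangle\le1-\gamma/2$.

The unit vectors supported in $B$ that are farther than this from all $\pm\mathbf e_k$ satisfy $1-\sum w_k^4\ge c_\gamma>0$. Choose a $\gamma'/(2C_0)$-net among them, of cardinality at most $(C/\gamma')^n=N^{o(1)}$. Let $\gamma'\le\gamma/4$ be small enough. Then (4.3) and a union bound show that w.h.p. $\langle Hw,w\rangle\le1-3\gamma'$ on the nets of all the at most $2N$ intervals.

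Hence $\lambda_{\max}(H_{B\cap J})\le1-2\gamma'$ for every $B$. By Lemma 4.2, $\|E^{(n)}\|\to0$ in probability, and (4.2) completes the proof. ∎

From now on $n=\lceil\log^4N\rceil$. For $n<k\le N-n$, put $I_k=\{l:0<|l-k|\le n\}$ and $h_k=(H_{kl})_{l\in I_k}$. The next lemma measures how much the neighbouring modes add to a large diagonal entry.

**Lemma 4.4.** *For every sufficiently small $\delta>0$ there are $c_\delta>0$ and events $F_k$, determined by the modes in $I_k$, with the following properties. For large $N$ we have $\mathbb P(F_k^c)\le N^{-c_\delta}$, and $\|H_{I_k}\|\le\delta$ on $F_k$. For fixed $\gamma\in(0,1)$, $t\ge0$ and $|\beta-1|\le2\delta$, the events*

$$A_k(\beta,t)=F_k\cap\{H_{kk}>1-\gamma\}\cap\{H_{kk}+\beta|h_k|^2>1-t/L\}$$

*satisfy, uniformly in $k$,*

$$N\,\mathbb P(A_k(\beta,t))=\tau\,\Theta(s_\pm)\,e^t\,(1+O(\delta)+o(1)).\tag{4.4}$$

*Proof.* Let $Y_l=v_l/\sqrt T\in L^2(0,T)$. Note that $2\theta/\chi=s(a+s)/a>0$. Define a positive semidefinite matrix by

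$$G_{ll'}=\frac{2\theta}\chi\langle\tilde\Gamma_kY_l,Y_{l'}\rangle,\qquad l,l'\in I_k.$$

Its mean is diagonal. Since $\tilde\Gamma_k\le C\Gamma_k$, we have $\mathbb EG_{ll}\le C/|k-l|^2$. Fix $j=l-k\neq0$. Lemma 2.2, the proof of Lemma 2.1 and dominated convergence give, uniformly in $k>n$,

$$\mathbb EG_{ll}=\frac{a+s}\pi\int\frac s{s^2+\xi^2}\cdot\frac a{a^2+(\xi-\pi\sqrt b\,j)^2}\,d\xi+o(1)=\mu_j+o(1),$$

where

$$\mu_j=\frac{(a+s)^2}{(a+s)^2+b\pi^2j^2}.$$

Put

$$F_k=\{\|H_{I_k}\|\le\delta\}\cap\{\|G-\operatorname{diag}(\mu_{l-k})\|_1\le\delta\}.$$

Apply (3.5) to the modes in $I_k$, with an even $q\sim c\delta^2\log N$. It shows that the first condition fails with probability at most $2ne^{-q}$.

For the second condition, split $I_k$ into $|l-k|\le R$ and $|l-k|>R$, with diagonal blocks $G'$ and $G''$. Then $\mathbb E\operatorname{Tr}G''\le C/R$, and the off-diagonal block has trace norm at most $(\operatorname{Tr}G'\operatorname{Tr}G'')^{1/2}$. Each entry of $G'$, and also $\operatorname{Tr}G''$, is a Gaussian quadratic form whose operator norm and squared Hilbert–Schmidt norm are $O(1/T)$. By Bernstein's inequality, a deviation of fixed size from the mean has probability exponentially small in $T$. Choosing $R=R(\delta)$ large and using $T\ge c\log N$, we obtain the bound on $\mathbb P(F_k^c)$.

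Now condition on the modes in $I_k$ and assume $F_k$. Write $v_k=\Gamma_k^{1/2}g$. Then

$$Z:=\theta T+L(H_{kk}+\beta|h_k|^2)=\langle Pg,g\rangle,\qquad P=\theta\Gamma_k+\frac{\beta\theta}\chi\sum_{l\in I_k}\Gamma_k^{1/2}Y_l\otimes\Gamma_k^{1/2}Y_l.$$

The last event in the definition of $A_k(\beta,t)$ is $\{Z>z_0\}$, with $z_0=\theta Ta/s-t$. We can factor

$$I-2P=(I-2\theta\Gamma_k)^{1/2}(I-\beta\hat G)(I-2\theta\Gamma_k)^{1/2},$$

where $\hat G$ has the same nonzero eigenvalues as $G$.

Since $\max_j\mu_j\le1-c$, we have $c\le I-2P\le C$ for small $\delta$, even when $|\beta-1|\le3\delta$. Also $\tilde P=\frac12((I-2P)^{-1}-I)$ differs from $\theta\tilde\Gamma_k$ by $O(1)$ in trace norm. So (2.6) remains valid for this $P$, and by (2.5),

$$\mathbb Ee^{Z-z_0}=\det(I-\beta G)^{-1/2}\Big(\frac{4as}{(a+s)^2}+o(1)\Big)e^{t-\zeta^2/2}.\tag{4.5}$$

Up to a factor $1+O(\delta)$, the determinant factor equals

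$$\prod_{0<|j|\le n}(1-\mu_j)^{-1/2}=\prod_{j=1}^n\Big(1+\frac{(a+s)^2}{b\pi^2j^2}\Big)=\frac{\sinh((a+s)/\sqrt b)}{(a+s)/\sqrt b}+o(1),$$

by Euler's product formula. Lemma 2.3 now gives (4.4) without the restriction $H_{kk}>1-\gamma$. The estimate is uniform on $F_k$, because that lemma applies to every sequence of conditionings.

Finally, suppose that $Z>z_0$ and $H_{kk}\le1-\gamma$. Then $|h_k|^2\ge\gamma/2$ for large $N$, so the form with $\beta+\delta$ in place of $\beta$ exceeds $z_0+L\delta\gamma/2$. By (4.5) and Markov's inequality, this has conditional probability $o(1/N)$. ∎

**Theorem 4.5.** *Assume (A1)–(A3) with $\alpha_k=\pi^2k^2$. Let $N\to\infty$ and $T/\log N\to c_*\in(0,\infty]$. If $N\bar\Phi(\zeta_\pm)\to\tau_\pm\in(0,\infty)$, then*

$$\mathbb P\big(-\zeta_-\le W_z\le\zeta_+\text{ for all }z\big)\to\exp\big(-\tau_-\Theta(s_-)-\tau_+\Theta(s_+)\big).$$

*Proof.* We compare the event (4.1) with the events $A_k$, first for one sign. By Lemma 4.2, w.h.p.

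$$\|E^{(n)}\|\le C_1/L,\qquad\max_k|E^{(n)}\mathbf e_k|\le CL^{-3/2}.\tag{4.6}$$

Fix small $\delta,\eta>0$ and put $t_1=\eta+C_1^2/\eta$. Choose $\gamma\le\eta/(16t_1)$ so small that, by (4.3), for large $N$,

$$\mathbb P(H_{kk}>1-\gamma)\le N^{-1+\min(1,c_\delta)/3}.\tag{4.7}$$

*Step 1.* On $A_k(1-\delta,0)$, the Schur complement $1-H_{kk}-\langle(I-H_{I_k})^{-1}h_k,h_k\rangle$ is negative. Hence $\lambda_{\max}(H)>1$.

*Step 2.* The event $F_k$ is independent of $H_{kk}$. By (4.7), w.h.p. every $k$ with $H_{kk}>1-\gamma$ satisfies $n<k\le N-n$ and $F_k$.

Fix $t\ge0$ and suppose that an interval $B$ has $\lambda_{\max}(H_B)>1-t/L$. On the event of Lemma 4.3, $B$ contains such an index $k$, and $B\subset I_k\cup\{k\}$. Taking the Schur complement gives

$$H_{kk}+\frac{|h_k|^2}{1-t/L-\delta}>1-t/L.$$

So w.h.p. every such $B$ contains an index $k$ for which $A_k(1+2\delta,t)$ occurs.

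*Step 3.* We show that, outside an event of probability $o(1)$, if none of the events $A_k(1+2\delta,\eta)$ occurs, then $\lambda_{\max}(H)\le1$.

By Step 2, in this case all blocks satisfy $H_B\le\lambda_0:=1-\eta/L$. Let $\mathcal S$ be the set of $k$ for which $A_k(1+2\delta,t_1)$ occurs. By (4.4), $|\mathcal S|\le\sqrt L$ w.h.p. We claim that for every $B$ and $w$,

$$\lambda_0|w_B|^2-\langle Hw_B,w_B\rangle\ge\frac{t_1-\eta}L\big(|w_{B\setminus\mathcal S}|^2-4\gamma|w_B|^2\big).\tag{4.8}$$

If $B\cap\mathcal S=\emptyset$, this follows from Step 2 with $t=t_1$. Otherwise take $k\in B\cap\mathcal S$, and put $B'=B\setminus\{k\}$, $P=\lambda_0I-H_{B'}$ and $h=(H_{kl})_{l\in B'}$. Then $P\ge\frac12$. From $H_B\le\lambda_0$ we get $\langle P^{-1}h,h\rangle\le\lambda_0-H_{kk}\le\gamma$. Completing the square, the left side of (4.8) is at least

$$|P^{1/2}w_{B'}-w_kP^{-1/2}h|^2\ge\tfrac14\big(|w_{B'}|^2-4\gamma w_k^2\big).$$

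It is also nonnegative, and $(t_1-\eta)/L\le\frac14$ for large $N$. This proves (4.8).

Let $w$ be a unit vector and $r=|w_{\mathcal S^c}|$. By (4.6),

$$\langle E^{(n)}w,w\rangle\le\|E^{(n)}\|\,r+|E^{(n)}w_{\mathcal S}|\le\frac{C_1r+o(1)}L.$$

Combining this with (4.2) and (4.8), we find, uniformly in $w$,

$$L(\langle Hw,w\rangle-1)\le-\eta+4\gamma t_1+C_1r-(t_1-\eta)r^2+o(1)\le-\eta/2+o(1).$$

Thus $\lambda_{\max}(H)\le1$.

*Step 4.* Fix $\beta$ and $t$, and consider the events $A_k^\pm(\beta,t)$ for both signs, with common $\delta,\eta,\gamma$. Each is independent of the family of those with $|l-k|>2n$. By the Chen–Stein bound [1, Theorem 1], the probability that none occurs differs from $\exp(-\sum\mathbb P(A_k^\pm))$ by at most $b_1+b_2$. Here $b_1$ is the sum of the products of probabilities over pairs with $|k-l|\le2n$, and $b_2$ is the sum of the probabilities of intersections over distinct such pairs.

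By (4.4), $b_1=O(n/N)$. The events $A_k^+$ and $A_k^-$ are disjoint, since they force opposite signs of $M^v_{kk}-1$. Different diagonal entries are independent, so (4.7) gives $b_2=O(nN^{-1/3})$. Hence, up to $o(1)$, the probability that none of the events occurs is

$$\exp\big(-(\tau_-\Theta(s_-)+\tau_+\Theta(s_+))\,e^t\,(1+O(\delta))\big).$$

By Steps 1 and 3, the probability in the theorem lies asymptotically between these expressions for $(\beta,t)=(1+2\delta,\eta)$ and $(\beta,t)=(1-\delta,0)$. Let $\delta,\eta\to0$. ∎

**Remark 4.6.**

* If $T\gg\log N$, then $s_\pm=a$. Taking $\zeta_\pm^2=2\log N-\log\log N+t$ gives (1.2).
* By (2.7), the $N$ coordinate windows $e_1,\dots,e_N$ satisfy Theorem 4.5 with $\Theta(s)$ replaced by $8as^2/(a+s)^3$. The hyperbolic factor is therefore the exact cost of admitting linear combinations.
* If $c_*<\infty$, the set of values of $\bar a_{T,z}$ converges in probability to $[s_-,s_+]$. For the string, the limiting relative error thus depends on the damping but not on the speed. In Theorem 4.1 it depends on the speed but not on the damping.

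## 5. Example

**Example 5.1.** Consider (1.1) on a bounded domain with smooth boundary, under (A2) and (A3).

For $d\ge2$, Seeley's theorem [16] states that $\#\{k:\sqrt{\alpha_k}\le\xi\}=c_0\xi^d+O(\xi^{d-1})$. Hence $m_N\le CN^{1-1/d}$, and the reverse inequality follows from the pigeonhole principle. By Theorem 3.3, on every such domain the estimators are uniformly consistent if and only if $T/N^{1-1/d}\to\infty$. For an interval, $m_N$ is bounded, and the condition is $T/\log N\to\infty$.

By Ivrii's theorem [10], (A4) holds whenever the periodic billiard trajectories have measure zero, for instance in a ball. For a planar domain of this kind, $\alpha_N\sim4\pi N/|D|$, so

$$T_N^*\sim\sqrt{\pi|D|N/b}.$$

At $T=4T_N^*$, the windows produce asymptotically every estimate of $a$ between $4a/9$ and $4a$, and every estimate of $b$ between $b/9$ and $9b$. At $T=100\,T_N^*$, the estimates of $a$ still range from about $0.83a$ to $1.23a$.

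## 6. Implementation

The matrix $M^v/a$ is computed from the data and the $\lambda_k$ alone. By (2.2), the reciprocals of its extreme eigenvalues are the extreme estimates of $a$.

Let $D=(0,1)$, $T\gg\log N$ and $p\in(0,1)$. Define $\zeta$ by

$$2N\,\frac{\sinh(2a/\sqrt b)}{2a/\sqrt b}\,\bar\Phi(\zeta)=-\log(1-p).$$

By Theorem 4.5, the intervals $\bar a_{T,z}\pm\zeta\sqrt{\bar a_{T,z}/T}$ cover $a$ simultaneously for all $z$ with probability tending to $1-p$. They are therefore valid for any data-dependent choice of the window. The coverage event is monotone in $\zeta$ and the limit is continuous in $\tau_\pm$, so $a$ and $b$ may be replaced by consistent estimators in the definition of $\zeta$.

For the values $a=1$ and $b=0.2$ used in [11], the hyperbolic factor is about $9.8$. A correction for the $N$ coordinate windows alone, at nominal level $95\%$, then has limiting simultaneous coverage $0.95^{9.8}\approx61\%$. These figures are evaluations of the limit formulas, not simulations, and no rate of convergence is claimed.
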